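\documentclass[11pt,leqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator{\Prb}{\mathrm{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dG}{d_{\Gamma}}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Discretisation of stochastic control problems with delay:
a convergence proof by embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fischer and Rei{\ss} proved that the minimal costs of locally consistent
Markov chain approximations converge to those of a controlled stochastic
delay equation. The equation is scalar, with bounded Lipschitz coefficients,
controlled drift and non-degenerate noise. The costs are bounded and
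continuous and run until exit from an interval or until a fixed horizon. We
give a short proof of this theorem under the original assumptions. The chain
is embedded in the Wiener process that drives the equation, and a single
Gronwall estimate yields both the upper and the lower bound. Neither relaxed
controls nor weak convergence of processes are used.
\end{abstract}

\section{Introduction} \label{SectIntro}

The Markov chain method replaces a control problem in continuous time by
problems for chains on a grid, whose steps have, to first order, the mean and
the variance prescribed by the dynamics. These problems can be treated by
dynamic programming. To justify the method, one has to show that their
minimal costs approach the original minimal costs as the grid is refined. For
dynamics without delay, the standard reference is \citet{kushnerdupuis01}.

\citet[Theorem~2]{fischerreiss07} established this convergence for a scalar
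stochastic delay differential equation with bounded Lipschitz coefficients,
control in the drift and non-degenerate noise, stopped on leaving an interval
or at a fixed time. Their proof enlarges the class of strategies to relaxed
controls, extracts weakly convergent subsequences, and identifies the limits
by means of martingale characterisations and limit theorems for stochastic
integrals. It then returns to ordinary controls through an approximation
theorem for relaxed ones. Weak convergence is also the basis of the treatment
of delay systems in \citet{kushner08} and of the general convergence theorem
for path-dependent problems in \citet{tan14}. Direct error estimates are
known for schemes which keep the Wiener increments, see
\citet{fischernappo08} and \citet{bokanowskietal26}. For other increments,
\citet{dolinsky12} and \citet{tan14} obtain rates from a strong invariance
principle when the coefficients do not depend on the state.

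Here we prove the theorem of Fischer and Rei{\ss} by comparing the two
systems on one probability space. Whatever action is chosen, the centred and
normalised next step of the chain can be produced by running the Wiener
process for a random time whose mean is the mesh size. The chain then
satisfies an Euler recursion on a random grid close to the deterministic one.
If the chain and the equation use nearly the same actions, Gronwall's lemma
shows that their trajectories are close, and so are their costs. Letting the
equation copy the actions of the chain gives one inequality between the
minimal costs. Letting the chain copy those of the equation gives the other.
Only textbook It\^o calculus is needed. In particular, the argument does not
pass through the existence of an optimal relaxed control, which is a separate
result of Fischer and Rei{\ss} and is not reproved here. As in their theorem,
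no rate of convergence is asserted.

The embedding is due to \citet{skorokhod65} and, for martingales, to
\citet{strassen67}; see \citet{obloj04} for a survey. The idea of using it to
pass strategies between discrete and continuous models is also known. It
appears for stopping problems in \citet{lambertonrogers00}, \citet{kifer06}
and \citet{bayraktaretal18}, and for hedging in \citet{dolinskykifer08}.
\citet{leaoetal20} approximate path-dependent control problems with H\"older
continuous payoffs by a scheme built on hitting times of the Wiener process.
These works are the closest to ours in method. Our contribution is to carry
the idea out for any prescribed locally consistent chain, allowing for delay,
exit times, merely continuous costs and initial segments with jumps.

Section~\ref{SectProblem} states the control problem and two regularity
lemmas. The chains are defined and embedded in Section~\ref{SectChains}.
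Section~\ref{SectPaths} compares the trajectories, and
Section~\ref{SectCosts} compares the costs and proves the theorem. Two
classical facts are collected in the Appendix.

\section{The control problem} \label{SectProblem}

Fix a delay $r>0$ and a compact metric space $(\Gamma,\dG)$ of actions. Let
$D_0$, $D_\infty$ and $\tilde D_\infty$ consist of the real c\`adl\`ag
functions on $[-r,0]$, $[-r,\infty)$ and $[0,\infty)$, respectively. We give
$D_0$ the supremum norm $\|\cdot\|$ and the other two spaces the Skorokhod
topology. For $\psi\in D_\infty$ and $t\ge0$, write
$\psi_t:=\psi(t+\cdot)\in D_0$. The state equation is
\begin{equation} \label{EqSDDE}
  dX(t)=b\bigl(X_t,u(t)\bigr)\,dt+\sigma(X_t)\,dW(t),\quad t\ge0,
  \qquad X_0=\phi\in D_0 .
\end{equation}
Here $W$ is a scalar $(\mathcal F_t)$-Wiener process on a stochastic basis
$(\Omega,\mathcal F,(\mathcal F_t),\Prb)$ with the usual conditions, and $u$
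is measurable, adapted and $\Gamma$-valued. The following assumptions are
those of \citet{fischerreiss07} and are in force throughout.
\begin{enumerate}
\item[(A1)] The paths $t\mapsto b(\psi_t,\gamma)$ and
  $t\mapsto\sigma(\psi_t)$ belong to $\tilde D_\infty$ and depend Borel
  measurably on $(\psi,\gamma)\in D_\infty\times\Gamma$.
\item[(A2)] For some countable $I_{ev}\subset[-r,0]$ and all $t\ge0$, the map
  $(\psi,\gamma)\mapsto b(\psi_t,\gamma)$ is continuous on
  $D_{ev}(t)\times\Gamma$, uniformly in $\gamma$. Here $D_{ev}(t)$ is the set
  of $\psi\in D_\infty$ with no jump in $t+I_{ev}$.
\item[(A3)] $|b|\le K$ and $|\sigma|\le K$ for a constant $K$.
\item[(A4)] $|b(\chi,\gamma)-b(\chi',\gamma)|+|\sigma(\chi)-\sigma(\chi')|
  \le K_L\|\chi-\chi'\|$ for a constant $K_L$, all $\chi,\chi'\in D_0$ and
  all $\gamma\in\Gamma$.
\item[(A5)] $\sigma\ge\underline\sigma$ for a constant $\underline\sigma>0$.
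\end{enumerate}
The basis and $W$ are part of the control. A control is \emph{admissible} if,
for each initial segment, \eqref{EqSDDE} has a pathwise unique solution whose
law is determined by that of $(u,W)$. The only controls we shall construct
take finitely many values and are constant between finitely many stopping
times. They are admissible by the usual Picard iteration, which converges by
(A1), (A3) and (A4) and in which the law of each iterate is determined by
that of $(u,W)$.

Let $I=[x_*-\ell,x_*+\ell]$ with $\ell>0$, let $\bar T>0$ and $\beta\ge0$,
and let $k:\mathbb R\times\Gamma\to[0,\infty)$ and
$g:\mathbb R\to[0,\infty)$ be bounded and continuous. Put
\[
  \tau(y):=\inf\{t\ge0 : |X(t)-x_*|\ge y\}\wedge\bar T,
  \qquad \tau:=\tau(\ell).
\]
The costs of an admissible control are
\[
  J(\phi,u):=\Mean\Bigl(\int_0^\tau e^{-\beta s}k\bigl(X(s),u(s)\bigr)\,ds
  +g\bigl(X(\tau)\bigr)\Bigr),
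\]
and $V(\phi)$ is their infimum over all admissible controls.

From now on $\phi$ is fixed and $T:=\bar T+1$. The letter $C$ denotes
constants which depend neither on the control nor on the grid. Let
\[
  w(\eta):=\sup\{|X(t)-X(s)| : s,t\in[0,T],\ |t-s|\le\eta\}.
\]

\begin{lemma} \label{LemmaUniform}
For every admissible control and $0<\eta\le1\wedge\ell$,
\[
  \Mean w(\eta)^4\le C\eta,\qquad
  \Mean\bigl(\tau(\ell+\eta)-\tau(\ell-\eta)\bigr)\le C\eta .
\]
\end{lemma}

\begin{proof}
By (A3) and the Burkholder--Davis--Gundy inequality, the oscillation of $X$
on $[j\eta,(j+2)\eta]$ has fourth moment at most $C\eta^2$. Summing over the
integers $0\le j\le T/\eta$ gives the first bound.

Take $\lambda>0$ with $\frac12\underline\sigma^2\lambda^2-K\lambda\ge1$ and
let $f(x):=\cosh(\lambda(x-x_*))$. Then $\frac12\sigma^2f''+bf'\ge1$ for all
values of the coefficients. Write $\tau_\pm:=\tau(\ell\pm\eta)$. On
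$\{\tau_-<\tau_+\}$ we have $|X(\tau_-)-x_*|\ge\ell-\eta$, and
$|X-x_*|\le\ell+\eta$ on $[0,\tau_+]$. It\^o's formula therefore gives
\[
  \Mean(\tau_+-\tau_-)\le\Mean\bigl(f(X(\tau_+))-f(X(\tau_-))\bigr)
  \le f(x_*+\ell+\eta)-f(x_*+\ell-\eta)\le C\eta. \qedhere
\]
\end{proof}

Since $w$ is non-decreasing, it follows that, along any sequence of controls,
$w(\eta)\to0$ in probability whenever the possibly random argument $\eta$
tends to zero in probability.

If $\phi$ has a jump, $t\mapsto X_t$ is not continuous in $D_0$. The next
lemma makes up for this. It is the only place where (A2) is used.

\begin{lemma} \label{LemmaCoefficients}
Let $\psi\in D_\infty$. For all but countably many $s\ge0$,
\[
  |b(\psi_s,\gamma)-b(\psi_t,\gamma')|+|\sigma(\psi_s)-\sigma(\psi_t)|\to0
  \quad\text{as}\quad |t-s|+\dG(\gamma,\gamma')\to0 .
\]
\end{lemma}

\begin{proof}
For $\sigma$ this follows from (A1). The set
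$A:=\{t\ge0:\psi\notin D_{ev}(t)\}$ is countable. For $s,t\notin A$, the
shifted path $\psi((\cdot+t-s)\vee(-r))$ lies in $D_{ev}(s)$ and has segment
$\psi_t$ at time $s$. It converges to $\psi$ in the Skorokhod topology as
$t\to s$, because $\psi$ is right-continuous at $-r$. By (A2), the
restriction of $(t,\gamma)\mapsto b(\psi_t,\gamma)$ to
$([0,\infty)\setminus A)\times\Gamma$ is thus continuous. As $\Gamma$ is
compact, the assertion holds for $s\notin A$ when $t$ is kept outside $A$.
Right-continuity in $t$, from (A1), removes this restriction.
\end{proof}

\section{Approximating chains} \label{SectChains}

For $M\in\mathbb N$ put $h:=r/M$, $m:=\lfloor\bar T/h\rfloor$ and
$S_h:=\sqrt h\,\mathbb Z$, and let $\Lambda_h:\mathbb R\to S_h$ be a rounding
map. For each $z=(z(-M),\dots,z(0))\in S_h^{M+1}$ and $\gamma\in\Gamma$ we
are given a probability distribution $p^M(z,\gamma,\cdot)$ on $S_h$.

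A \emph{discrete admissible control} is a sequence $a=(a(n))_{n\ge0}$ with
values in a finite subset of $\Gamma$, adapted to some filtration
$(\mathcal G_n)$. Its \emph{chain} is an adapted sequence $\xi$ with
$\xi(n)=\Lambda_h(\phi(nh))$ for $-M\le n\le0$ and
\[
  \Prb\bigl(\xi(n+1)=x\bigm|\mathcal G_n\bigr)=p^M\bigl(Z(n),a(n),x\bigr),
  \qquad Z(n):=\bigl(\xi(n-M),\dots,\xi(n)\bigr).
\]
A bar denotes interpolation by step functions:
$\bar\xi(t):=\xi(\lfloor t/h\rfloor)$ and
$\bar z(s):=z(\lfloor s/h\rfloor)$. With
$N:=\min\{n\ge0:\xi(n)\notin I\}\wedge m$, the discrete costs are
\[
  J^M(\phi,a):=\Mean\Bigl(\sum_{n<N}h\,k_n+g\bigl(\xi(N)\bigr)\Bigr),
  \qquad k_n:=e^{-\beta nh}k\bigl(\xi(n),a(n)\bigr),
\]
and $V^M(\phi)$ is their infimum over all discrete admissible controls.

Let $h\,b^M(z,\gamma)$ be the mean and $\sqrt h\,\sigma^M(z,\gamma)$ the
standard deviation of the step $x-z(0)$ under $p^M(z,\gamma,\cdot)$. The
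conditions of Fischer and Rei{\ss} on the approximation are as follows.
\begin{enumerate}
\item[(C1)] The initial segments converge: $\|\bar\xi_0-\phi\|\to0$.
\item[(C2)] The steps are locally consistent:
  \[
    \eps_M:=\sup_{z,\gamma}\bigl(|b^M(z,\gamma)-b(\bar z,\gamma)|
    +|\sigma^M(z,\gamma)-\sigma(\bar z)|\bigr)\to0 .
  \]
\item[(C3)] The steps are bounded in absolute value by $\tilde N\sqrt h$,
  with $\tilde N$ independent of $M$.
\end{enumerate}
In (C2) and (C3), only states $z$ that a chain can reach need be considered.
Condition (C2) spells out the $o(h)$ terms in their consistency conditions,
which are understood to be uniform, as they are in their proof. All limits
are taken as $M\to\infty$, through $\mathbb N$ or through a subsequence. The
latter allows $\phi$ to have jumps at points of a sequence of refining grids.
We assume (C1)--(C3) from now on and take $M$ so large that
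$\eps_M\le\underline\sigma/2$.

We now construct chains from a given $(\mathcal F_t)$-Wiener process $W$.
Start with $\theta_0:=0$ and the prescribed $Z(0)$. Suppose that a stopping
time $\theta_n$ and an $\mathcal F_{\theta_n}$-measurable state $Z(n)$ have
been defined. Choose any $\mathcal F_{\theta_n}$-measurable action $a(n)$
from a fixed finite subset of $\Gamma$, and set
\[
  b_n:=b^M\bigl(Z(n),a(n)\bigr),\qquad
  \sigma_n:=\sigma^M\bigl(Z(n),a(n)\bigr)\ge\underline\sigma/2 .
\]
Let $\nu_n$ be the image of $p^M(Z(n),a(n),\cdot)$ under
$x\mapsto(x-\xi(n)-hb_n)/\sigma_n$. This law has mean zero, variance $h$ and,
by (C3), finite support in $[-C\sqrt h,C\sqrt h]$. It is one of finitely many
laws, selected by $(Z(n),a(n))$. The process
$W(\theta_n+\cdot)-W(\theta_n)$ is a Wiener process independent of
$\mathcal F_{\theta_n}$. Applying Lemma~\ref{LemmaEmbedding} of the Appendix
to it, we obtain a stopping time $\theta_{n+1}=\theta_n+\Delta_n$ such that,
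given $\mathcal F_{\theta_n}$, the increment $W(\theta_{n+1})-W(\theta_n)$
has law $\nu_n$, and
\begin{equation} \label{EqMoments}
  \Mean(\Delta_n\mid\mathcal F_{\theta_n})=h,\qquad
  \Mean(\Delta_n^2\mid\mathcal F_{\theta_n})\le Ch^2 .
\end{equation}
Define
\begin{equation} \label{EqRecursion}
  \xi(n+1):=\xi(n)+hb_n+\sigma_n\bigl(W(\theta_{n+1})-W(\theta_n)\bigr).
\end{equation}
By the choice of $\nu_n$, the sequence $\xi$ is the chain of the discrete
admissible control $a$ for the filtration
$\mathcal G_n:=\mathcal F_{\theta_n}$. We call it an \emph{embedded chain}.

If $c_i$ is $\mathcal F_{\theta_i}$-measurable and $|c_i|\le C$, then the
terms $c_i(\Delta_i-h)$ are martingale differences by \eqref{EqMoments}.
Doob's inequality gives
\begin{equation} \label{EqClock}
  \Mean\max_{n\le m}\Bigl|\sum_{i<n}c_i(\Delta_i-h)\Bigr|^2\le Cmh^2\le Ch .
\end{equation}
The case $c_i=1$ shows that the random grid is close to the deterministic
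one:
\begin{equation} \label{EqDelta}
  \delta:=h+\max_{n\le m}|\theta_n-nh|\quad\text{satisfies}\quad
  \Mean\delta^2\le Ch .
\end{equation}
For $0\le s<\theta_m$, let $n(s)$ be the index $n<m$ with
$\theta_n\le s<\theta_{n+1}$. Note that $|s-n(s)h|\le\delta$, and that
$\Delta_n\le2\delta$ for $n<m$.

\section{Comparison of the trajectories} \label{SectPaths}

For each $M$, consider an embedded chain $\xi$ with actions $a$, and an
admissible control $u$ with solution $X$, on the same basis and with the same
Wiener process. All these objects, including the basis, may depend on $M$; we
suppress this in the notation. The two systems are required to use nearly the
same actions, in the sense that
\begin{equation} \label{EqSameActions}
  \Mean\int_0^{\theta_m\wedge T}\dG\bigl(u(s),a(n(s))\bigr)\,ds\to0 .
\end{equation}

\begin{prop} \label{PropPaths}
Assume \textup{(A1)--(A5)}, \textup{(C1)--(C3)} and \eqref{EqSameActions}.
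Then
\[
  \mathcal E:=\sup_{-r\le t\le\bar T}|X(t)-\bar\xi(t)|\to0
  \quad\text{in probability.}
\]
\end{prop}

\begin{proof}
For $\psi\in D_\infty$, $s<\theta_m$ and $n=n(s)$ let
\[
  q_\psi(s):=|b(\psi_s,u(s))-b(\psi_{nh},a(n))|
  +|\sigma(\psi_s)-\sigma(\psi_{nh})|\le4K,
\]
and let $q_\psi(s):=0$ for $s\ge\theta_m$. We first show that
\begin{equation} \label{EqResidual}
  \Mean\int_0^Tq_X(s)\,ds\to0 .
\end{equation}
By \eqref{EqDelta} and \eqref{EqSameActions}, every subsequence has a further
subsequence along which, for almost every $s\in[0,T]$,
\[
  \mathbf 1_{\{s<\theta_m\}}
  \bigl(|s-n(s)h|+\dG(u(s),a(n(s)))\bigr)\to0\quad\text{in probability.}
\]
Lemma~\ref{LemmaCoefficients} and bounded convergence thus give
$\Mean\int_0^Tq_\psi(s)\,ds\to0$ for each deterministic $\psi$.

To pass to $X$, fix $\eps>0$. By Lemma~\ref{LemmaUniform} there is $\eta>0$
with $T/\eta\in\mathbb N$ and $\Prb(w(\eta)>\eps)\le\eps$ for all $M$. Let
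$\Psi$ be the finite set of paths which equal $\phi$ on $[-r,0]$, are linear
with increment $-\eps$, $0$ or $\eps$ on each interval
$[j\eta,(j+1)\eta]\subset[0,T]$, and are constant after $T$. If
$w(\eta)\le\eps$, then rounding the values $X(j\eta)$ down to
$\phi(0)+\eps\mathbb Z$ produces a path $\psi\in\Psi$ with
$|X-\psi|\le2\eps$ on $[-r,T]$. For this path, $q_X\le q_\psi+4K_L\eps$ on
$[0,T]$ by (A4). Hence
\[
  \Mean\int_0^Tq_X(s)\,ds\le\sum_{\psi\in\Psi}\Mean\int_0^Tq_\psi(s)\,ds
  +4T(K_L+K)\eps,
\]
and \eqref{EqResidual} follows.

Now define
\[
  Y(t):=\int_0^{t\wedge\theta_m}\bigl(b(X_s,u(s))-b_{n(s)}\bigr)\,ds
  +\int_0^{t\wedge\theta_m}\bigl(\sigma(X_s)-\sigma_{n(s)}\bigr)\,dW(s)
\]
and $Y^*(t):=\sup_{s\le t}|Y(s)|$. Subtracting the recursion
\eqref{EqRecursion} from \eqref{EqSDDE}, we get
\[
  X(\theta_n)-\xi(n)=\phi(0)-\xi(0)+\sum_{i<n}b_i(\Delta_i-h)+Y(\theta_n),
  \qquad n\le m .
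\]
Consequently,
\begin{equation} \label{EqPathwise}
  \sup_{-r\le s\le t}|X(s)-\bar\xi(s)|
  \le\rho+Y^*(\theta_{\lfloor t/h\rfloor}),\qquad 0\le t\le\bar T,
\end{equation}
where
\[
  \rho:=\|\phi-\bar\xi_0\|
  +\max_{n\le m}\Bigl|\sum_{i<n}b_i(\Delta_i-h)\Bigr|
  +\sup_{0\le t\le\bar T}|X(t)-X(\theta_{\lfloor t/h\rfloor})| .
\]
On $\{\delta\le1\}$ we have $\theta_m\le T$, and the last term is at most
$w(\delta)$. So $\rho\to0$ in probability by (C1), \eqref{EqClock},
\eqref{EqDelta} and Lemma~\ref{LemmaUniform}.

Let $s<\theta_m$ and $n=n(s)$. Since $\theta_n\le s$, inequality
\eqref{EqPathwise} with $t=nh$ gives
$\|X_{nh}-\bar\xi_{nh}\|\le\rho+Y^*(s)$. By (A4) and (C2),
\[
  |b(X_s,u(s))-b_n|+|\sigma(X_s)-\sigma_n|
  \le q_X(s)+\eps_M+C\bigl((\rho\wedge1)+Y^*(s)\bigr),
\]
where $\rho$ may be truncated because the left side is bounded. This
inequality holds path by path, so it does not matter that $\rho$ and $q_X$
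are not adapted. The Cauchy--Schwarz and Doob inequalities and It\^o's
isometry yield, for $t\le T$,
\[
  \Mean Y^*(t)^2\le C\int_0^t\Mean Y^*(s)^2\,ds
  +C\Mean\Bigl(\int_0^Tq_X(s)\,ds+\eps_M^2+(\rho\wedge1)^2\Bigr).
\]
The left side is bounded, and the last expectation tends to zero. Gronwall's
lemma gives $\Mean Y^*(T)^2\to0$. Finally, $\mathcal E\le\rho+Y^*(T)$ on
$\{\delta\le1\}$ by \eqref{EqPathwise}.
\end{proof}

\section{Convergence of the minimal costs} \label{SectCosts}

We remain in the setting of Section~\ref{SectPaths} and turn from the
trajectories to their costs.

\begin{prop} \label{PropCosts}
Assume \textup{(A1)--(A5)}, \textup{(C1)--(C3)} and \eqref{EqSameActions}.
Then
\[
  J^M(\phi,a)-J(\phi,u)\to0 .
\]
\end{prop}

\begin{proof}
Let $0<\eta\le1\wedge\ell$. On $\{\mathcal E<\eta\}$, the chain is in $I$ as
long as $|X-x_*|\le\ell-\eta$, and it is outside $I$ whenever
$|X-x_*|\ge\ell+\eta$. On this event, therefore,
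\[
  \tau(\ell-\eta)-h\le Nh\le\tau(\ell+\eta),
\]
where the term $h$ accounts for the rounding of $\bar T$ to $mh$. The same
bounds hold for $\tau$. By Lemma~\ref{LemmaUniform},
\[
  \Mean|\tau-Nh|\le h+C\eta+\bar T\Prb(\mathcal E\ge\eta).
\]
As $\eta$ is arbitrary, Proposition~\ref{PropPaths} and \eqref{EqDelta} give
$\Mean|\tau-Nh|\to0$ and $\Mean|\tau-\theta_N|\to0$.

It follows that $|X(\tau)-\xi(N)|\le w(|\tau-Nh|)+\mathcal E\to0$ in
probability. Since $g$ is bounded and continuous and $X(\tau)$ lies in the
compact set $I\cup\{\phi(0)\}$, we obtain
$\Mean|g(X(\tau))-g(\xi(N))|\to0$.

For the running costs, \eqref{EqClock} with $c_i=k_i$ allows us to replace
$\sum_{n<N}hk_n$ by
\[
  \sum_{n<N}k_n\Delta_n=\int_0^{\theta_N}k_{n(s)}\,ds .
\]
Ending both this integral and the one in $J$ at $\tau\wedge\theta_N$ causes
an error of at most $C|\tau-\theta_N|$. For $s<\tau\wedge\theta_N$ and
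$n=n(s)$, the points $(s,X(s),u(s))$ and $(nh,\xi(n),a(n))$ lie in the
compact set $[0,\bar T]\times I\times\Gamma$, at distance at most
\[
  \delta+w(\delta)+\mathcal E+\dG\bigl(u(s),a(n)\bigr).
\]
The first three terms tend to zero in probability, and the fourth is covered
by \eqref{EqSameActions}. The function
$(t,x,\gamma)\mapsto e^{-\beta t}k(x,\gamma)$ is bounded and uniformly
continuous on that set, so the difference of the two integrals tends to zero
in $L^1$.
\end{proof}

It remains to arrange \eqref{EqSameActions}, starting once from the discrete
and once from the continuous problem. The result is Theorem~2 of
\citet{fischerreiss07}.

\begin{thrm} \label{ThValues}
Assume \textup{(A1)--(A5)} and \textup{(C1)--(C3)}. Then
$\lim_{M\to\infty}V^M(\phi)=V(\phi)$.
\end{thrm}

\begin{proof}
For each $M$, take a discrete admissible control $a'$, with chain $\xi'$,
such that $J^M(\phi,a')\le V^M(\phi)+1/M$. Its history
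\[
  H'(n):=\bigl(\xi'(0),\dots,\xi'(n),a'(0),\dots,a'(n-1)\bigr)
\]
takes finitely many values. Choose a basis carrying a Wiener process $W$ and
independent, uniformly distributed, $\mathcal F_0$-measurable variables
$U_0,U_1,\dots$. Build an embedded chain, with history $H(n)$, by using $U_n$
to draw $a(n)$ from the law $\Prb(a'(n)\in\cdot\mid H'(n)=y)$ at $y=H(n)$.
The history $H(n)$ is a function of $W,U_0,\dots,U_{n-1}$ and hence
independent of $U_n$. Both chains move according to $p^M$, so by induction
$H(n)$ and $H'(n)$ have the same law. Thus $J^M(\phi,a)=J^M(\phi,a')$.

Set $u(s):=a(n(s))$ for $s<\theta_m$ and $u(s):=a(m)$ afterwards. This
control is admissible, and the integral in \eqref{EqSameActions} vanishes. By
Proposition~\ref{PropCosts},
\begin{equation} \label{EqLower}
  V(\phi)\le J(\phi,u)=J^M(\phi,a')+o(1)\le V^M(\phi)+o(1).
\end{equation}

Conversely, fix any admissible control $u$. Lemma~\ref{LemmaSteps} of the
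Appendix provides step controls $v^M$ on its basis with
$\Mean\int_0^T\dG(u(s),v^M(s))\,ds\to0$. By repeating terms of this sequence,
we may assume that $v^M$ has at most $M^{1/4}$ switching times for large $M$.
Build an embedded chain from the Wiener process of $u$, with the actions
$a(n):=v^M(\theta_n)$. For $n<m$, we have $v^M=a(n)$ on
$[\theta_n,\theta_{n+1})$ unless this interval contains a switching time.
There are at most $M^{1/4}$ such intervals, each of length at most $2\delta$.
The expectation in \eqref{EqSameActions} is therefore bounded by
\[
  \Mean\int_0^T\dG\bigl(u(s),v^M(s)\bigr)\,ds
  +2\diam(\Gamma)\,M^{1/4}\Mean\delta,
\]
which tends to zero because $\Mean\delta\le CM^{-1/2}$. By
Proposition~\ref{PropCosts},
\[
  V^M(\phi)\le J^M(\phi,a)\to J(\phi,u).
\]
Taking the infimum over $u$ gives $\limsup_M V^M(\phi)\le V(\phi)$. Together
with \eqref{EqLower}, this proves the theorem.
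\end{proof}

The proof also shows how to use the discrete solutions. By \eqref{EqLower}
and Theorem~\ref{ThValues}, nearly optimal discrete strategies, executed at
the times $\theta_n$, form a minimising sequence of ordinary controls for the
delay equation.

\appendix
\section*{Appendix}

The first lemma is Skorokhod's embedding for finitely supported laws. Its
construction by successive exits from intervals is of the kind used by
\citet{dubins68} and \citet{chaconwalsh76}.

\begin{lemma} \label{LemmaEmbedding}
Let $B$ be a Wiener process and $\nu$ a law with mean zero and finite support
in $[-L,L]$. There is a stopping time $\vartheta$ of $B$ such that
$B(\vartheta)$ has law $\nu$, $\Mean\vartheta=\int x^2\,\nu(dx)$ and
$\Mean\vartheta^2\le CL^4$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
We construct $\vartheta$, with $|B|\le L$ on $[0,\vartheta]$, by induction on
the number of atoms. For one atom take $\vartheta=0$. Otherwise merge two
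neighbouring atoms $x<y$ into their barycentre $z$ and embed the resulting
law. If $B$ has stopped at $z$, let it run on until it hits $x$ or $y$. It
hits $y$ first with probability
$(z-x)/(y-x)=\nu(\{y\})/\nu(\{x,y\})$, so $B(\vartheta)$ has law $\nu$. Since
$\vartheta\le\inf\{t:|B(t)|>L\}$, Brownian scaling gives the bound on
$\Mean\vartheta^2$. Optional stopping of $B(t)^2-t$ gives the mean.
\end{proof}

By a \emph{step control} we mean an adapted, right-continuous process with
values in a finite subset of $\Gamma$ which changes its value only at
finitely many deterministic \emph{switching times}.

\begin{lemma} \label{LemmaSteps}
For every measurable adapted $\Gamma$-valued process $u$ and every $\eps>0$
there is a step control $v$ with
$\Mean\int_0^T\dG(u(s),v(s))\,ds\le(T+1)\eps$.
\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_p$ be an $\eps$-net of $\Gamma$, and let $j(s)$ be
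the least index with $\dG(u(s),\gamma_{j(s)})\le\eps$. Like every bounded
measurable adapted real process, $j$ is a limit in
$L^2(\Omega\times[0,T])$ of adapted processes $y$ which are constant on the
intervals $[t_i,t_{i+1})$ of a finite deterministic partition
\citep[Lemma~3.2.4]{karatzasshreve91}. Round $y(s)$ to the nearest index
$j'(s)\in\{1,\dots,p\}$ and put $v(s):=\gamma_{j'(s)}$, keeping $v$ constant
after $T$. If $j'(s)\ne j(s)$, then $|y(s)-j(s)|\ge\frac12$. Hence
\[
  \Mean\int_0^T\dG(u(s),v(s))\,ds
  \le T\eps+4\diam(\Gamma)\Mean\int_0^T|y(s)-j(s)|^2\,ds,
\]
and the last term is at most $\eps$ for a suitable $y$.
\end{proof}

\end{document}
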